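# The economic lot-sizing problem with soft inventory bounds and arbitrary piecewise linear inventory costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider uncapacitated lot-sizing with piecewise linear concave production costs and arbitrary piecewise linear inventory costs. The model covers hard and soft inventory bounds, storage tiers with fixed charges, backlogging and disposal. Dynamic programming solves an instance with $N$ cost pieces in $\mathcal O(N^2)$ time. We give an $\mathcal O(N^{3/2}\log^3N)$ forward algorithm, which reports the optimal cost of each horizon before it reads the next period. Under the online matrix–vector conjecture, no forward algorithm has a smaller exponent. Near-linear time suffices if the setup costs take a bounded number of values, or if the cumulative inventory breakpoints form a bounded number of monotone sequences, as they do for hard bounds. In contrast, with one soft bound per period, any $\mathcal O(N^{\alpha})$ algorithm finds a minimum-weight triangle in an $r$-vertex graph in $\mathcal O(r^{2\alpha})$ time.

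## 1 Introduction and problem description

The geometric technique of Wagelmans et al. (1992) solves the $n$-period economic lot-sizing problem in $\mathcal O(n\log n)$ time. Extending it to inventory bounds (the ELSB) has proved difficult. Love (1973) solved the ELSB in $\mathcal O(n^3)$ time, and Toczylowski (1995) and Wolsey (2006) in $\mathcal O(n^2)$ time. Liu (2008) adapted the geometric technique, but Önal et al. (2012) showed that his algorithms can miss the optimum, and they repaired the quadratic one. An $\mathcal O(n\log n)$ algorithm of Gutiérrez et al. (2008) was shown to be incorrect by van den Heuvel et al. (2011). Quadratic algorithms also exist for fixed holding charges (Atamtürk and Küçükyavuz, 2008) and for backlogging with concave costs (Hwang and van den Heuvel, 2012). We know of no valid published subquadratic algorithm for the ELSB with setup costs and speculative motives.

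An inventory bound is a very simple nonlinear inventory cost. We ask how far the geometric technique reaches when this cost is an *arbitrary* piecewise linear function. Let $d_t\ge0$ be the demand in period $t$, with $d_{1,t}=d_1+\dots+d_t$. Let $y_t$ be the production quantity and $I_t$ the inventory level. The problem with general inventory costs (ELSG) is

$$
\begin{aligned}
\min\quad&\sum_{t=1}^n\big(P_t(y_t)+h_t(I_t)\big)\\
\text{s.t.}\quad&I_t=I_{t-1}+y_t-d_t&&\text{for }t=1,\dots,n,\\
&I_t^L\le I_t\le I_t^U&&\text{for }t=1,\dots,n,\\
&I_0=0.
\end{aligned}
$$

The bounds are finite and may be negative. The function $h_t$ is affine between consecutive *breakpoints*, which include the two bounds, and it is lower semicontinuous. It need not be convex, concave, monotone or continuous.

Each period has a possibly empty set of *modes*. Mode $s$ has a setup cost $K_s\ge0$ and a marginal cost $c_s$. A *production mode* allows any $y>0$, and a *disposal mode* any $y<0$, at cost $K_s+c_sy$. We set $P_t(0)=0$. For $y\neq0$, $P_t(y)$ is the cost of the cheapest mode of period $t$ that allows $y$, or $\infty$ if there is none. Let $N$ be the total number of modes and breakpoints.

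The problem with *soft bounds* is the special case with no backlogging, no disposal, at most one mode per period, and $h_t(I)=w_t(I-U_t)^+$ with $w_t\ge0$. Here stock above $U_t$ goes to overflow storage at rate $w_t$. Linear holding costs can be absorbed in the marginal costs, as usual.

In the ELSB one may assume that the bounds are effective, meaning that $d_{1,t}+I_t^L$ and $d_{1,t}+I_t^U$ are nondecreasing in $t$. Soft bounds cannot be normalized in this way.

**Example 1.** Let $d=(0,0,6)$ and $I_3=0$. Production is possible in period 1 at marginal cost 0 and in period 3 at marginal cost 4, without setup costs. Let $(U_1,w_1)=(4,3)$ and $(U_2,w_2)=(2,2)$. The optimal plan is $y=(4,0,2)$, with cost 12. Lowering $U_1$ to 2, which would be harmless for hard bounds, gives $y=(2,0,4)$, with cost 16.

To measure this lack of order, list the numbers $d_{1,t}+U$, with $U$ a breakpoint of $h_t$, by increasing $t$ and then by increasing $U$. Let $\kappa$ be the least number of monotone subsequences into which the list can be split. Let $\sigma$ be the number of distinct setup costs. A *forward algorithm* reads the periods one by one and reports the optimal cost of the first $t$ periods before it reads period $t+1$. We prove the following.

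1. The ELSG has an $\mathcal O(N^{3/2}\log^3N)$ forward algorithm (Theorem 1).
2. It can also be solved in $\mathcal O(\kappa N\log^4N)$ time (Theorem 2) and in $\mathcal O(\sigma N\log^5N)$ time (Theorem 3). In particular, a stationary setup cost gives near-linear time for all marginal costs and all inventory costs.
3. Under the online matrix–vector conjecture, no forward algorithm for the ELSG takes $\mathcal O(N^{3/2-\varepsilon})$ time (Theorem 4).
4. Minimum-weight triangle on $r$ vertices reduces to a single instance with soft bounds and $N=\mathcal O(r^2)$ (Theorem 5).

The structure of optimal plans that we use goes back to Love (1973) and Swoveland (1975). It restricts cumulative production to $\mathcal O(N)$ values, which gives an $\mathcal O(N^2)$ dynamic program. We know of no better earlier bound for the ELSG. Mehiri et al. (2026) and Papadopoulos (2026) use such grids for production capacities, which we do not consider. The latter also allows a fixed set of inventory breakpoints common to all periods.

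Our algorithms are deterministic, and we count arithmetic operations and comparisons. For polynomially bounded integer data they use only rationals of $\mathcal O(\log N)$ bits. The lower bounds refer to the word RAM.

## 2 The $\mathcal O(N^{3/2}\log^3N)$ algorithm

### 2.1 Dynamic programming algorithm

Call $x_t=I_t+d_{1,t}$ the *level* in period $t$. Let $H_t(x)=h_t(x-d_{1,t})$ within the bounds and $H_t(x)=M$ outside them. We treat $M$ as a symbol larger than every real number. Every test below is the sign of a polynomial of bounded degree in $M$, so this costs only a constant factor. A horizon is infeasible exactly when its optimal cost involves $M$.

An *anchor* $a$ is a pair consisting of a period $t(a)$ and a breakpoint $z_a$ of $H_{t(a)}$. We add an anchor $0$ with period 0 and level 0. A *run* of a plan is a maximal interval of periods in $\{0,\dots,n\}$ on which the level is constant. It is *anchored* if it contains $t(a)$ and has level $z_a$ for some anchor $a$.

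**Lemma 1.** *A feasible instance has an optimal plan in which every run is anchored.*

*Proof.* An optimum exists by compactness and lower semicontinuity. Choose one with the fewest runs and, subject to that, the fewest unanchored runs.

Suppose that some run is unanchored. Vary its level over the largest open interval in which it meets neither a breakpoint of one of its periods nor the level of an adjacent run. This interval is bounded. The cost is concave on it and has an interior minimum, so it is constant. At an endpoint the plan is feasible, and it is no more expensive by lower semicontinuity. There the run either merges with a neighbor or becomes anchored, a contradiction. $\square$

We arrange all modes and anchors in one sequence of *events*. Events are ordered by period. Within a period the modes come first, followed by the anchors in increasing order of level. We write $<$ for this order. Let $t(s)$ be the period of mode $s$, and define

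$$S_t(x)=\sum_{i=1}^tH_i(x),\qquad \Psi_s(x)=c_sx-S_{t(s)-1}(x).$$

Substituting $H_i(x_i)=H_i(x_t)-\sum_{j=i+1}^t\big(H_i(x_j)-H_i(x_{j-1})\big)$ shows that a plan for the first $t$ periods costs

$$S_t(x_t)+\sum_{s\text{ used}}\Big(K_s+\Psi_s(x_{t(s)})-\Psi_s(x_{t(s)-1})\Big).\tag{1}$$

This leads to the following recursion. Let $V(0)=0$. For a mode $s$, an interval $J$ and an anchor $b\ne0$, let

$$
\begin{aligned}
u_s(J)&=\min\{V(a)-\Psi_s(z_a):a<s,\ z_a\in J\},\\
G_s(z)&=K_s+\Psi_s(z)+u_s\big((-\infty,z)\big),\\
V(b)&=\min_{s<b}G_s(z_b).
\end{aligned}\tag{2}
$$

For a disposal mode, $(-\infty,z)$ is replaced by $(z,\infty)$. An empty minimum is $\infty$. The optimal cost of the first $t$ periods is then

$$\min\{V(a)+S_t(z_a):t(a)\le t\}.\tag{3}$$

To see this, note that (2) minimizes over sequences $0=a_0<s_1<a_1<\dots<s_p<a_p$ in which mode $s_i$ allows the move from $z_{a_{i-1}}$ to $z_{a_i}$. These modes lie in distinct periods, so the sequence defines a plan, and (1) gives its cost. Conversely, choosing one anchor in each run of the plan of Lemma 1 gives such a sequence.

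All our algorithms compute $V$ in event order and recover a plan from stored minimizers. We describe them for production modes. Disposal modes are handled at the same time by mirror images of the same data structures, and $V(b)$ is the smaller of the two results.

We will repeatedly use the following property.

**Lemma 2.** *Let $s<s'$ be modes. If no anchor between $s$ and $s'$ has its level in the interval $J$, then $\Psi_s-\Psi_{s'}$ is affine on $J$.*

*Proof.* The difference is $(c_s-c_{s'})x+\sum_{i=t(s)}^{t(s')-1}H_i(x)$. All anchors of the periods in this sum lie between $s$ and $s'$. $\square$

### 2.2 Maintaining the lower convex envelopes

Once period $t$ has been read, we can find $S_t(z)$, and the affine piece of $S_t$ just to the right of $z$, in $\mathcal O(\log N)$ time. For this we store the breakpoints in a balanced search tree with subtree sums. Each entry holds the change of the affine piece at that breakpoint and a correction for the value at the point itself. Path copying keeps all earlier versions available (Driscoll et al., 1989). Hence $\Psi_s$ can be evaluated in the same time.

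The next step is to evaluate $u_s$. As in Wagelmans et al. (1992), this amounts to finding a tangent of slope $c_s$ to a lower convex envelope. Önal et al. (2012) observed that the point of tangency of a single envelope may lie outside the feasible range. We therefore keep a hierarchy of envelopes.

We use the following result of Overmars and van Leeuwen (1981). If two convex chains with at most $N$ vertices are separated by a vertical line and stored in balanced trees, then their common lower tangent can be found in $\mathcal O(\log N)$ steps, each inspecting $\mathcal O(1)$ vertices.

**Lemma 3.** *With $\mathcal O(\log^3N)$ amortized time per anchor, we can maintain a structure that returns $u_s(J)$ in $\mathcal O(\log^3N)$ time, for any mode $s$ read so far and any interval $J$. After each period it returns (3) in the same time.*

*Proof.* Let $V_t(z)=\min\{V(a):t(a)\le t,\ z_a=z\}$. Version $t$ of the structure is a balanced search tree whose leaves are the distinct levels of the anchors of periods $0,\dots,t$. Each node stores the lower convex envelope of the points

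$$\big(z,\ V_t(z)+S_t(z)\big)$$

over its leaves, omitting those with $V_t(z)=\infty$. The edges of this envelope are kept in a persistent balanced tree that supports splitting and joining. Only the *levels* of their endpoints are stored. Heights are evaluated when needed, in $\mathcal O(\log N)$ time.

To obtain version $t$ from version $t-1$, we first insert the $m_t$ breakpoints of $H_t$ as leaves, using path copying. Consider a node that was not affected by rebalancing and has none of these breakpoints as a leaf. Then $H_t$ is affine on the interval spanned by its leaves, and $V_t=V_{t-1}$ on those leaves. All its heights thus change by one affine function, so its stored envelope remains correct.

There are $\mathcal O(m_t\log N)$ other nodes, and we rebuild them from the bottom up. For each, we find the common tangent of the envelopes of its children, split them there, and join the parts. This takes $\mathcal O(\log^2N)$ time per node.

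Finally, with $t=t(s)-1$, the value $u_s(J)$ is the minimum of $V_t(z)+S_t(z)-c_sz$ over the leaves of version $t$ in $J$. These leaves form $\mathcal O(\log N)$ subtrees. In each, a binary search on the envelope finds the minimum in $\mathcal O(\log^2N)$ time. The value (3) is found at the root, with slope 0. $\square$

### 2.3 Combining modes

Lemma 3 evaluates one function $G_s$ at a time. The next lemma treats many modes together.

**Lemma 4.** *Let $X$ be a set of production modes that have been read. Let $J$ be an interval containing the level of no anchor between $\min X$ and $\max X$. Let $z_1<\dots<z_\ell$ be the levels in $J$ of the anchors before $\min X$. In $\mathcal O((|X|+\ell)\log^3N)$ time we can build a structure that returns $\min_{s\in X}G_s(z)$ in $\mathcal O(\log N)$ time for any $z\in J$.*

*Proof.* Let $s_0=\min X$. By Lemma 2, we can write $\Psi_s(z)=\Psi_{s_0}(z)+\lambda_sz+\mu_s$ on $J$ for each $s\in X$. Let $J_<$ be the set of reals below $J$, and put

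$$\varphi(y)=\min_{s\in X}(K_s+\lambda_sy),\qquad q_i(z)=V_{t(s_0)-1}(z_i)-\Psi_{s_0}(z_i)+\varphi(z-z_i).$$

An anchor that contributes to $G_s(z)$ either has its level in $J_<$, or has its level in $J$ and precedes $s_0$. Hence, for $z\in J$,

$$\min_{s\in X}G_s(z)=\Psi_{s_0}(z)+\min\Big\{\min_{s\in X}\big(K_s+u_s(J_<)+\mu_s+\lambda_sz\big),\ \min_{i:z_i<z}q_i(z)\Big\}.$$

Infinite terms are discarded. The first inner minimum is a lower envelope of $|X|$ lines, whose coefficients are given by Lemma 3. We construct this envelope and $\varphi$ explicitly.

For the second inner minimum we use the stack method of Galil and Giancarlo (1989). Since $\varphi$ is concave, $q_i-q_j$ is nonincreasing for $i<j$. So $q_j<q_i$ holds exactly to the left of some threshold, which may be infinite. The threshold is found in $\mathcal O(\log^2N)$ time by binary searches over the breakpoints of $q_i$ and of $q_j$, followed by solving one linear equation.

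We insert $q_1,\dots,q_\ell$ in this order. The envelope is stored on a stack as a list of intervals, each with a minimizing index, with the leftmost interval on top. Before inserting $q_j$, we remove the part up to and including $z_j$ and record it as final. On the remainder, $q_j$ improves the envelope on an initial segment. We therefore pop some intervals, shorten at most one, and push at most one. Altogether this needs $\mathcal O(\ell)$ thresholds and yields $\mathcal O(\ell)$ intervals.

A query consists of a constant number of binary searches and one evaluation of $\Psi_{s_0}$. $\square$

### 2.4 The algorithm

We divide the event sequence into consecutive *blocks*, the $j$th of which has $j$ events. This does not require knowing $N$. There are $\mathcal O(\sqrt N)$ blocks, each with $\mathcal O(\sqrt N)$ events. Algorithm 1 cuts each block at the levels of its own anchors, in the manner of the partition of Overmars and Yap (1991).

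**Algorithm 1** The forward algorithm

```
1: for each event, in order, do
2:     if the event is an anchor b ≠ 0 then
3:         Query the summary of every completed block at z_b
4:         Evaluate G_s(z_b) for every mode s < b of the current block
5:         Let V(b) be the smallest value found
6:     if the event ends a period then
7:         Update the structure of Lemma 3 and report (3)
8:     if the event ends a block then
9:         Build the summary of the block
```

**Theorem 1.** *Algorithm 1 is a forward algorithm for the ELSG and takes $\mathcal O(N^{3/2}\log^3N)$ time.*

*Proof.* The summary of a block with production modes $X$ must return $\min_{s\in X}G_s(z)$ for any real $z$. The levels of the anchors in the block cut the real line into $\mathcal O(\sqrt N)$ points and open intervals. At each point we compute the minimum directly by Lemma 3. To each open interval we apply Lemma 4. The numbers $\ell$ of these intervals sum to $\mathcal O(N)$, and $|X|=\mathcal O(\sqrt N)$. Thus a summary is built in $\mathcal O(N\log^3N)$ time, and it answers a query in $\mathcal O(\log N)$ time.

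Lines 3–5 cover all modes $s<b$, so they compute (2). They take $\mathcal O(\sqrt N\log^3N)$ time per anchor. Summing over all anchors and blocks gives the bound. $\square$

## 3 The near-linear algorithms

In this section the whole instance is known in advance.

### 3.1 Few monotone sequences of breakpoints

**Theorem 2.** *The ELSG can be solved in $\mathcal O(\kappa N\log^4N)$ time, without knowing $\kappa$.*

*Proof.* Form a grid with one column for each event and one row for each distinct anchor level, both in increasing order. Pad it to a square whose side $N'=\mathcal O(N)$ is a power of two. Mark the cell $(a,z_a)$ of every anchor $a$. Recursively divide each square into four until it has no marked cell or is a single cell. Call the resulting squares *tiles*.

We process the events in order and keep a value $\beta(z)$, initially $\infty$, for each row $z$. After the last column of an unmarked tile, we apply Lemma 4 to the modes $X$ in its columns and the interval spanned by its rows. For each of its rows $z$, we then replace $\beta(z)$ by $\min\{\beta(z),\min_{s\in X}G_s(z)\}$. A tile of side $\ell$ takes $\mathcal O(\ell\log^3N)$ time.

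The cell of an anchor $b$ is itself a tile. So when $b$ is reached, every cell to its left in row $z_b$ lies in a finished tile. Hence $V(b)=\beta(z_b)$.

A monotone sequence of cells meets at most $2N'/\ell$ of the aligned squares of side $\ell$. Therefore $\mathcal O(\kappa N/\ell)$ squares of side $\ell$ are divided. Summing over the $\mathcal O(\log N)$ values of $\ell$, the sides of all tiles add up to $\mathcal O(\kappa N\log N)$. $\square$

For the ELSB with effective bounds we have $\kappa\le2$. Each further breakpoint at a stationary inventory level adds at most one to $\kappa$. So Theorem 2 also gives near-linear time with backlogging, fixed holding charges and any fixed number of storage tiers of stationary size, even if all costs vary over time.

### 3.2 Few distinct setup costs

We now allow arbitrary breakpoints. The key fact is that a lower envelope of the functions $\Psi_s$ rarely changes its minimizer, although two such functions may cross many times. The proof follows a kinetic tournament (Basch et al., 1999). Its depth potential is borrowed from the analysis of kinetic segment trees in the programming contest literature, usually attributed to Baitian Li.

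**Lemma 5.** *Let $X$ be a set of $r$ modes with finite constants $\gamma_s$, and let $J$ be an interval. Suppose that $m$ anchors between $\min X$ and $\max X$ have their level in $J$. Call the first mode of $X$ that minimizes $\gamma_s+\Psi_s(z)$ the winner at $z$. Then $J$ splits into $\mathcal O((r+m)\log^2N)$ intervals, possibly single points, on each of which the winner is constant.*

*Proof.* Place the modes, in order, at the leaves of a balanced binary tree. The root has depth 1, and all depths are at most $h=\mathcal O(\log N)$. We sweep $z$ through $J$. Each internal node points to the child that contains the winner among its leaves just to the right of the sweep position. The *current mode* of a node is the leaf reached by following the pointers.

A node is *hit* at $z$ if an anchor of level $z$ lies between its first and last mode. An anchor hits at most $h$ nodes, and every ancestor of a hit node is hit. If a node is not hit at $z$, then by Lemma 2 the differences between the functions below it are affine near $z$.

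Call one mode *flatter* than another if its function has smaller slope, with ties broken in favor of the earlier mode. An internal node is *pending* if the current mode of its other child is flatter than its own current mode. Let $\Pi$ be the sum of the depths of the pending nodes. Initially $\Pi\le rh$.

To pass a point $z$, we first leave the hit nodes out of $\Pi$. We then correct the pointers of the other nodes from the bottom up.

Suppose that the pointer of such a node $v$ must be flipped. By continuity of the differences, the child to which it points still attains the minimum at $z$ itself. The other child wins just to the right of $z$. So the current modes of the two children tie at $z$, and the new one is flatter. Thus $v$ is pending before the flip and not after it.

An ancestor that inherits the current mode of $v$ receives a flatter mode, so it cannot become pending. The lowest ancestor that does not inherit this mode may become pending, but its depth is smaller than that of $v$. No other node is affected. Hence each flip decreases $\Pi$ by at least 1.

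Finally, we correct the hit nodes and count them in $\Pi$ again. This adds at most $h^2$ per anchor. The total number of flips is therefore at most $rh+mh^2$.

If the root is not hit at $z$ and no flip occurs, then the same mode wins on both sides of $z$. It also wins at $z$, because all differences are affine there. This proves the bound. $\square$

Call the list of these maximal intervals and their winners the *winner list* of $X$. It can be computed from the winner lists of the two halves of $X$. We overlay the two lists and the $m$ anchor levels. On each resulting open interval the two candidates differ by an affine function, by Lemma 2, so $\mathcal O(1)$ evaluations determine where each of them wins. Endpoints are compared directly, and adjacent intervals with equal winners are united. By Lemma 5, such a *merge* takes $\mathcal O((r+m)\log^3N)$ time.

**Theorem 3.** *If the setup costs take $\sigma$ distinct values, then the ELSG can be solved in $\mathcal O(\sigma N\log^5N)$ time.*

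*Proof.* Build a balanced binary tree on the distinct anchor levels. For an internal node $v$, let $J_v$ be the closed interval spanned by its leaves. Let $J_v^-$ and $J_v^+$ be the intervals of its lower and upper child. If $m_v$ anchors have their level in $J_v$, then $\sum_vm_v=\mathcal O(N\log N)$.

Two distinct levels are separated at exactly one node. Hence the contribution of the production modes to $V(b)$ is

$$\min_{v:\,z_b\in J_v^+}\ \min_{s<b}\ \big(K_s+u_s(J_v^-)+\Psi_s(z_b)\big).\tag{4}$$

We first discard most modes at each node. The $m_v$ anchors of $v$ cut the event sequence into $m_v+1$ gaps. For anchors $a$ and $b$ of $v$, the condition $a<s<b$ depends only on the gap of $s$. Within a gap, the functions $\Psi_s$ differ on $J_v$ by affine functions. So among the modes with the same gap and the same setup cost, one that minimizes $\Psi_s(\max J_v)-\Psi_s(\min J_v)$ is best for every upward move within $J_v$. We keep only that mode. This does not change (4), and it leaves a set $X_v$ of at most $\sigma(m_v+1)$ modes.

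Each gap of a child is a union of gaps of its parent, so the child can select its modes from those kept by the parent. All sets $X_v$ are thus found in $\mathcal O(\sigma N\log^2N)$ time.

Now we process the events in order. When we reach a mode $s$, we compute $\gamma_s=K_s+u_s(J_v^-)$ by Lemma 3 at each node $v$ with $s\in X_v$. If this value is finite, we append $s$ to a sequence kept at $v$. As in a binary counter, the sequence is divided into consecutive groups whose sizes are distinct powers of two, and two groups of equal size are merged. Each group has its winner list on $J_v^+$.

The groups of any one size that are ever formed at $v$ occupy disjoint ranges of events. All merges at $v$ therefore take $\mathcal O((|X_v|+m_v)\log^4N)$ time. Summed over $v$, this is $\mathcal O(\sigma N\log^5N)$, which also covers the computation of the $\gamma_s$.

When we reach an anchor $b$, we evaluate (4) by searching $\mathcal O(\log N)$ winner lists at each of $\mathcal O(\log N)$ nodes. This takes $\mathcal O(\log^3N)$ time. $\square$

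Because disposal is allowed, these results also apply to signal segmentation. With zero demands and a free move in period 1, the ELSG contains the problem of minimizing

$$\sum_{t=1}^nh_t(x_t)+\sum_{t=2}^n\min\{w_t|x_t-x_{t-1}|,\,C_t\}$$

over a box, where $w_t,C_t\ge0$. Suppose that each $h_t$ has $\mathcal O(1)$ pieces. Kolmogorov et al. (2016), who also treat trees, give an $\mathcal O(n^2)$ algorithm for nonconvex $h_t$ and $C_t=\infty$. On a chain, Theorem 3 gives $\mathcal O(n\log^5n)$ time for any common value of $C_t$, and Theorem 1 gives $\mathcal O(n^{3/2}\log^3n)$ time in general. Theorem 3 likewise gives $\mathcal O(n\log^5n)$ time for the $L^1$-Potts problem, which Weinmann et al. (2015) solve in $\mathcal O(n^2)$ time.

## 4 The lower bounds

### 4.1 Constructing instances

By (1), an instance can be described through its functions $\Psi_s$. Fix a positive integer $Z$. An *offer* is a pair $(K,\Phi)$, where $K\ge0$ is an integer and $\Phi$ is a continuous function on $[0,Z]$ that is integral at integers and affine between them. The offer moves the level from an integer $x$ to an integer $x'>x$ at cost $K+\Phi(x')-\Phi(x)$. Offers in a list must be used in order, each at most once. A *kink* is a point of $(0,Z)$ where the slope changes.

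**Lemma 6.** *Consider a list of $p$ offers whose consecutive differences $\Phi_s-\Phi_{s+1}$ have $q$ kinks in total. It can be converted, offer by offer, into $p+q$ periods with zero demand, bounds $[0,Z]$, at most one production mode each, and $h_t(I)=w_t(I-U_t)^+$. For each horizon, the cost of an integral plan is its cost in the list plus a known function of its final level. If the differences are convex, then all $w_t\ge0$.*

*Proof.* Write $\Phi_s-\Phi_{s+1}$ as an affine function plus one term $w(x-U)^+$ for each kink. If the difference is convex, all these $w$ are positive.

Offer $s$ becomes a period with no inventory cost and one mode. Its setup cost is $K_s$, and its marginal cost is $\bar c$ plus the slope of $\Phi_s-\Phi_1$ on $[0,1]$. Here $\bar c$ is any constant large enough to make all marginal costs nonnegative. Between offers $s$ and $s+1$ we place one period for each kink, in increasing order of $U$. It has no mode, and its inventory cost is $w(I-U)^+$.

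On $[0,Z]$, the function $\Psi_s(x)$ now equals $\Phi_s(x)-\Phi_1(x)+\bar cx$ up to a constant. The common part $\bar cx-\Phi_1(x)$ telescopes in (1), which proves the claim. $\square$

By Lemma 1, it is enough to consider integral plans in these instances.

The next lemma forces a plan to use exactly one offer from a given list, between prescribed levels. Let $\mathcal A$ and $\mathcal B$ be disjoint nonempty subsets of $\{1,\dots,Z-1\}$ with $\min\mathcal A<\min\mathcal B$. Let $f$ be an integer function on $\mathcal A\cup\mathcal B$. Given offers $(K_s,\Phi_s)$ for $s=1,\dots,p$, let $\Gamma\ge1$ be an integer that bounds all $|f|$, $K_s$ and $|\Phi_s(x')-\Phi_s(x)|$. For $a\in\mathcal A$ and $b\in\mathcal B$ with $a<b$, put

$$\theta(a,s,b)=f(a)+K_s+\Phi_s(b)-\Phi_s(a).$$

**Lemma 7.** *Increase every $K_s$ by $9\Gamma$, leaving $\theta$ as defined above. We can then place $|\mathcal A|$ entry offers before the list and $|\mathcal B|$ exit offers after it so that, up to known constants, the following hold.*

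*(a) For $b\in\mathcal B$ and $1\le p'\le p$, the cheapest way from $0$ to $b$ using the entry offers and the first $p'$ given offers costs $\min_{a<b,\,s\le p'}\theta(a,s,b)$.*

*(b) The cheapest way from $0$ to $Z$ using the whole list costs $\min_{a<b,\,s}\big(\theta(a,s,b)+f(b)\big)$.*

*The new consecutive differences are convex and have at most two kinks each. These kinks form four monotone sequences. The new offers use at most two setup costs, and their numbers are polynomial in $\Gamma$ and $Z$. The entry offers depend on the given offers only through $\Phi_1$ and $\Gamma$.*

*Proof.* We may assume that $\Phi_s(0)=0$ for all $s$. Let $a_1<a_2<\dots$ be the elements of $\mathcal A$. Put $W=18\Gamma$, $\Gamma'=2|\mathcal A|WZ$ and $e_l=f(a_l)-\Phi_1(a_l)$, so that $|e_l|\le2\Gamma$. The $l$th entry offer is $(4\Gamma',\Phi_1+g_l)$, where

$$g_l(x)=e_l+W|x-a_l|+2W\sum_{l'>l}(x-a_{l'})^++(5\Gamma'-e_l-Wa_l)(1-x)^+.$$

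The last $g_l$ is convex. For the others, $g_l-g_{l+1}$ is an affine function plus

$$W|x-a_l|+\big(W(a_{l+1}-a_l)+e_{l+1}-e_l\big)(1-x)^+,$$

which is convex as well. In both cases the kinks are at $1$ and $a_l$.

We have $g_l(0)=5\Gamma'$ and $|g_l|\le\Gamma'$ on $[1,Z]$. Consider reaching a level $x\ge1$, and set aside the term $\Phi_1(x)$, which every route pays. Using only entry offer $l$ costs $g_l(x)-\Gamma'\le0$. Using $j\ge2$ entry offers costs at least $4j\Gamma'-5\Gamma'-(2j-1)\Gamma'\ge0$. So one offer is optimal.

After adding the constant $\Gamma'$, the cost of reaching $x\ge1$ is therefore $\Phi_1(x)+\min_lg_l(x)$, and the cost of staying at 0 is $\Gamma'$. This cost equals $f(x)$ for $x\in\mathcal A$. At every other integer it is at least $W-3\Gamma=15\Gamma$.

The exit offers are obtained by symmetry. Reverse the list, and replace each level $x$ by $Z-x$ and each $\Phi$ by $-\Phi(Z-\cdot)$. This preserves the costs of moves and the convexity of consecutive differences. So, up to a known constant, going from $x$ to $Z$ by exit offers costs $f(x)$ for $x\in\mathcal B$ and at least $15\Gamma$ otherwise.

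After the increase, each use of a given offer costs between $8\Gamma$ and $11\Gamma$. A route that enters at a level of $\mathcal A$ and uses one given offer to reach a level of $\mathcal B$ costs at most $13\Gamma$, including its exit in case (b). A route that uses two or more given offers, enters outside $\mathcal A$, or exits outside $\mathcal B$ costs at least $14\Gamma$. Since $\mathcal A$ and $\mathcal B$ are disjoint, an optimal route uses exactly one given offer. This proves (a) and (b). $\square$

### 4.2 Forward algorithms

In the online matrix–vector problem, a Boolean $r\times r$ matrix $A$ is given, followed by Boolean vectors $v^1,\dots,v^r$. The Boolean product $Av^k$ must be reported before $v^{k+1}$ is revealed. The *OMv conjecture* of Henzinger et al. (2015) states that no algorithm with error probability at most $1/3$ does this in $\mathcal O(r^{3-\varepsilon})$ total time, for any $\varepsilon>0$. Alman and Vassilevska Williams (2026) refuted certain hinted variants. To our knowledge, the conjecture itself remains open.

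**Theorem 4.** *Under the OMv conjecture, no forward algorithm for the ELSG takes $\mathcal O(N^{3/2-\varepsilon})$ time, for any $\varepsilon>0$. This holds even without backlogging and disposal, with polynomially bounded integer data, at most one mode per period, and continuous nonnegative (not necessarily convex) inventory costs with at most two pieces.*

*Proof.* Let $Z=r(r+1)+1$. For $i,j=1,\dots,r$, let $b_j=j(r+1)$ and $a_{ij}=b_j-i$. These levels form $\mathcal B$ and $\mathcal A$. Put $f(b_j)=0$ and

$$f(a_{ij})=1-A_{ji}+i^2-jZ^2.$$

When $v^k$ arrives, we append the offers $(k,i)$, $i=1,\dots,r$, with

$$K=i^2+1-v^k_i+r-k,\qquad \Phi(x)=-2ix.$$

The function $\Phi_1$ and polynomial values for $\Gamma$ and $\bar c$ are known in advance. So the entry offers of Lemma 7 can be built from $A$, and the periods of Lemma 6 can be produced as the vectors arrive.

Suppose that $k$ vectors have arrived. We have $a_{ij'}<b_j$ exactly when $j'\le j$. For $k'\le k$ and $y=b_j-a_{ij'}$,

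$$
\begin{aligned}
\theta\big(a_{ij'},(k',i'),b_j\big)+jZ^2-(r-k)={}&(1-A_{j'i})+(1-v^{k'}_{i'})+(k-k')+(y-i')^2\\
&+\big[(j-j')Z^2+i^2-y^2\big].
\end{aligned}
$$

The bracket is positive if $j'<j$. It is zero if $j'=j$, since then $y=i$. The other terms are nonnegative. Hence the minimum of the right-hand side is zero exactly when $A_{ji}=v_i^k=1$ for some $i$. By Lemmas 6 and 7(a), the cheapest plan that ends at level $b_j$ determines $(Av^k)_j$.

To obtain its cost, we append two periods without modes. Their inventory costs are $W'|I-b_j|$ and $W'(Z-|I-b_j|)$. Here $W'$ is a polynomially bounded number, fixed in advance, that exceeds the cost difference of any two integral plans in the instance without such periods. After the first of the two periods, every integral optimal plan ends at $b_j$, so the forward algorithm reports the required cost up to a known constant. Together the two periods add $W'Z$ to every plan, so they do not disturb later answers.

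We do this for every $j$ after each vector. The resulting instance has $N=\mathcal O(r^2)$. An $\mathcal O(N^{3/2-\varepsilon})$ forward algorithm would thus contradict the conjecture. $\square$

### 4.3 Soft bounds

We now consider algorithms that see the whole instance and return a single optimum. In the *minimum-weight triangle* problem we are given $r\times r$ matrices $A$, $B$ and $C$ with entries in $\{0,\dots,R\}$, where $R=r^{\mathcal O(1)}$. The task is to compute $\min_{i,j,k}(A_{ik}+B_{kj}+C_{ij})$.

**Theorem 5.** *Minimum-weight triangle reduces in $\mathcal O(r^2)$ time to each of the following:*

*(a) one instance with soft bounds, $N=\mathcal O(r^2)$ and $\kappa=\mathcal O(r)$;*

*(b) one instance of the ELSG with $N=\mathcal O(r^2)$, $\kappa=\mathcal O(r)$ and $\sigma=\mathcal O(r)$.*

*In both cases the data are polynomially bounded integers.*

*Proof.* One lot will select the triangle. Its starting level selects $j$, its size selects $i$, and its period selects $k$. To make the inventory costs convex, we add a large term $Qkj$ to the slopes. We cancel its effect by letting the lot size depend slightly on $j$.

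Take $Q=2R$ for (a) and $Q=0$ for (b). Define

$$L=2r+1,\qquad D=(2R+Qr^2)L(r+1)+1,\qquad E=D(3R+1+Qr^2L),$$

$$D_i=D+Li,\qquad y_{ij}=D_i+j,\qquad a_j=j\big(D+L(r+1)\big),\qquad b_{ij}=a_j+y_{ij},$$

and let $Z=a_{r+1}$. Then $a_j<b_{ij}<a_{j+1}$. Let $\mathcal A=\{a_1,\dots,a_r\}$, and let $\mathcal B$ consist of the $b_{ij}$.

There is one offer $(k,i)$ for each pair of indices, and the offers are listed by decreasing $k$. Offer $(k,i)$ has setup cost $ED_i^2+QkDD_i$. On $[a_j,a_{j+1}]$ its function has slope

$$A_{ik}+B_{kj}+Qk(j-D)-2ED_i,$$

and the slope for $j=1$ is also used on $[0,a_1]$.

Consecutive offers with the same $k$ differ by an affine function. When $k$ drops by one, the difference has slope $B_{kj}-B_{k-1,j}+Qj$ plus a term independent of $j$. It has fewer than $r$ kinks, and it is convex if $Q=2R$.

Let $\lambda$ be a polynomially bounded integer upper bound on the absolute values of these slopes, and let $F=D(3R+1)+\lambda Z$. Put

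$$f(a_j)=-Fj,\qquad f(b_{ij})=Fj+DC_{ij}+E(y_{ij}^2-j^2).$$

We evaluate $T=\theta(a_{j'},(k,i'),b_{ij})+f(b_{ij})$, where necessarily $j'\le j$.

If $j'<j$, then $T\ge F-\lambda Z=D(3R+1)$. If $j'=j$, then with $y=y_{ij}$,

$$T=DC_{ij}+(A_{i'k}+B_{kj})y+E\big[(y-D_{i'})^2-j^2\big]+Qk\big[jy-D(y-D_{i'})\big].\tag{5}$$

Suppose first that $i'\ne i$. Then $j<|y-D_{i'}|\le Lr$, so (5) gives $T\ge E-Qr^2DL=D(3R+1)$.

Suppose next that $i'=i$. Then $y-D_i=j$, and (5) becomes

$$T=D(A_{ik}+B_{kj}+C_{ij})+(A_{ik}+B_{kj}+Qkj)(y-D).$$

The last term lies in $[0,D)$ by the choice of $D$, so $T<D(3R+1)$. It follows that $\lfloor\min T/D\rfloor$ is the minimum weight of a triangle.

Now apply Lemmas 7 and 6. Add a last period with demand $Z$, no mode, and both bounds zero, which forces the final level to be $Z$. By Lemma 7(b), the optimal cost is $\min T$ plus a known constant. There are $\mathcal O(r^2)$ periods, and their data can be written down from the formulas above in $\mathcal O(r^2)$ time.

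The breakpoints form $r-1$ monotone sequences for the changes of $k$, four for the entry and exit offers, and two for the hard bounds. So $\kappa=\mathcal O(r)$. For $Q=2R$ all $w_t$ are nonnegative, which proves (a). For $Q=0$ the setup cost of $(k,i)$ depends only on $i$, so $\sigma\le r+2$, which proves (b). $\square$

By Theorem 5, an $\mathcal O(N^\alpha)$ algorithm for soft bounds solves minimum-weight triangle in $\mathcal O(r^{2\alpha})$ time. If soft bounds could be handled in near-linear time, as hard bounds can by Theorem 2, we would obtain a near-quadratic algorithm for that problem. None is known even for detecting a triangle in an unweighted graph.

Moreover, a combinatorial $\mathcal O(N^{3/2-\varepsilon})$ algorithm, meaning one that avoids fast matrix multiplication, would give truly subcubic combinatorial triangle detection. By Vassilevska Williams and Williams (2018), it would then give truly subcubic combinatorial Boolean matrix multiplication. The same would follow from a combinatorial improvement of $\kappa$ to $\kappa^{1-\varepsilon}$ in Theorem 2, or of $\sigma$ to $\sigma^{1-\varepsilon}$ in Theorem 3.

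Theorem 5 does not rule out a smaller exponent for algebraic algorithms that see the whole instance, since Alman and Vassilevska Williams (2026) solve minimum-weight triangle in truly subcubic time. Whether their methods extend to the ELSG is open. By Theorem 4, they cannot improve the exponent of Algorithm 1 among forward algorithms unless the OMv conjecture fails.

## References

Alman, J., Vassilevska Williams, V., 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Atamtürk, A., Küçükyavuz, S., 2008. An $O(n^2)$ algorithm for lot sizing with inventory bounds and fixed costs. Operations Research Letters 36, 297–299.

Basch, J., Guibas, L. J., Hershberger, J., 1999. Data structures for mobile data. Journal of Algorithms 31, 1–28.

Driscoll, J. R., Sarnak, N., Sleator, D. D., Tarjan, R. E., 1989. Making data structures persistent. Journal of Computer and System Sciences 38, 86–124.

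Galil, Z., Giancarlo, R., 1989. Speeding up dynamic programming with applications to molecular biology. Theoretical Computer Science 64, 107–118.

Gutiérrez, J., Sedeño-Noda, A., Colebrook, M., Sicilia, J., 2008. An efficient approach for solving the lot-sizing problem with time-varying storage capacities. EJOR 189, 682–693.

Henzinger, M., Krinninger, S., Nanongkai, D., Saranurak, T., 2015. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In: Proceedings of the 47th ACM Symposium on Theory of Computing. pp. 21–30.

Hwang, H.-C., van den Heuvel, W., 2012. Improved algorithms for a lot-sizing problem with inventory bounds and backlogging. Naval Research Logistics 59, 244–253.

Kolmogorov, V., Pock, T., Rolínek, M., 2016. Total variation on a tree. SIAM Journal on Imaging Sciences 9, 605–636.

Liu, T., 2008. Economic lot sizing problem with inventory bounds. EJOR 185, 204–215.

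Love, S. F., 1973. Bounded production and inventory models with piecewise concave costs. Management Science 20, 313–318.

Mehiri, E.-M., Absi, N., Suzanne, E., 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Önal, M., van den Heuvel, W., Liu, T., 2012. A note on "The economic lot sizing problem with inventory bounds". EJOR 223, 290–294.

Overmars, M. H., van Leeuwen, J., 1981. Maintenance of configurations in the plane. Journal of Computer and System Sciences 23, 166–204.

Overmars, M. H., Yap, C.-K., 1991. New upper bounds in Klee's measure problem. SIAM Journal on Computing 20, 1034–1045.

Papadopoulos, K., 2026. Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Swoveland, C., 1975. A deterministic multi-period production planning model with piecewise concave production and holding-backorder costs. Management Science 21, 1007–1013.

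Toczylowski, E., 1995. An $O(T^2)$ algorithm for the lot-sizing problem with limited inventory levels. In: INRIA/IEEE Symposium on Emerging Technologies and Factory Automation. Vol. 3. pp. 77–85.

van den Heuvel, W., Gutiérrez, J. M., Hwang, H.-C., 2011. Note on "An efficient approach for solving the lot-sizing problem with time-varying storage capacities". EJOR 213, 455–457.

Vassilevska Williams, V., Williams, R. R., 2018. Subcubic equivalences between path, matrix, and triangle problems. Journal of the ACM 65, Article 27.

Wagelmans, A. P. M., van Hoesel, C. P. M., Kolen, A., 1992. Economic lot sizing: an $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. Operations Research 40, S145–S156.

Weinmann, A., Storath, M., Demaret, L., 2015. The $L^1$-Potts functional for robust jump-sparse reconstruction. SIAM Journal on Numerical Analysis 53, 644–673.

Wolsey, L. A., 2006. Lot-sizing with production and delivery time windows. Mathematical Programming 107, 471–489.
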